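\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}

\title[A sharp stability threshold for FoReL]{A Sharp Stability Threshold for Follow-the-Regularized-Leader in Routing Games with Lipschitz Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how fast the players of a non-atomic congestion game can learn with Follow-the-Regularized-Leader (FoReL) without losing convergence. We allow any network, any number of populations, any steep $\mathcal C^2$ regularizers with positive definite Hessians, and Lipschitz costs that are strictly increasing or constant. Let $\kappa$ be the modulus of convexity of a regularizer relative to the negative Shannon entropy. Let $\tau$ be the sum, along a route, of the equilibrium loads multiplied by the Lipschitz constants of the costs. We prove that every interior trajectory converges to the set of Nash equilibria if each population has a learning rate $\eps$ with $\eps\tau<2\kappa$ on all its routes. The constant is optimal for every such regularizer: above it, some game with parallel links and linear costs has an orbit of period two. For two routes and a symmetric regularizer, an arbitrarily small perturbation of the regularizer that preserves $\kappa$ produces Li-Yorke chaos at any prescribed value of $\eps\tau$ above $2\kappa$.
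\end{abstract}

\maketitle

\section{Introduction}

In a repeated routing game, a continuum of commuters observes the costs of the available routes and then adjusts its choices. Follow-the-Regularized-Leader (FoReL) models this adjustment by a learning rate and a regularizer. When the regularizer is the negative Shannon entropy, it is the Multiplicative Weights Update (MWU).

Two regimes of these dynamics have been studied extensively. Slow learning converges to equilibrium \cite{KDB,CL,LWN}. For a constant learning rate, the standard proof treats the dynamics as mirror descent on the potential of the game and uses smoothness of the potential, either in a norm \cite{CL} or relative to the regularizer \cite{BDX,BBT,LFN}. Fast learning, or equivalently large demand, leads to cycles and chaos \cite{PPP,CFMP,FoReL}; see \cite{Natural,Paradoxes} for recent developments. The gap between the two regimes is wide. For MWU on $m$ identical linear links, the equilibrium stays locally stable up to a learning rate that exceeds the smoothness bound by a factor of order $m$.

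One cannot close this gap by linearizing at the equilibrium. Bielawski, Chotibut, Falniowski, Kosiorowski, Misiurewicz and Piliouras \cite{FoReL} considered two links with linear costs. They proved that local stability implies global convergence under a sign condition on a higher derivative of the regularizer. They also found a regularizer for which an attracting equilibrium coexists with chaos. Their convergence proof excludes orbits of period two, which suffices only for interval maps. \textit{Which property of a regularizer guarantees global convergence in an arbitrary network with nonlinear costs, and up to what learning rate?}

{\bf Our model \& results.} We consider non-atomic congestion games with several populations. Each population has its own learning rate $\eps$ and its own steep $\mathcal C^2$ regularizer $R$ with positive definite Hessian, not necessarily symmetric or separable. The cost of a resource $e$ is strictly increasing or constant, with Lipschitz constant $\ell_e$. With $f_e^*$ denoting the equilibrium load of $e$, put
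\[
\kappa(R)=\max\Big\{\kappa:\ R(x)-\kappa\sum_p x_p\log x_p\ \text{is convex}\Big\},
\qquad
\tau_p=\sum_{e\in p}\ell_ef_e^* .
\]
Our main result (Theorem \ref{main}) is that all interior trajectories converge to the set of Nash equilibria if every population satisfies
\begin{equation}\label{intro}
\eps\,\tau_p<2\kappa(R)\quad\text{on each of its routes }p.
\end{equation}
The smoothness bounds involve the total demand, whereas \eqref{intro} involves the load that each resource carries at equilibrium. For affine costs it is enough that $\eps L<2\kappa(R)$, where $L$ is the equilibrium cost of the population.

For every such regularizer, $2\kappa(R)$ is the largest constant that works in all games (Theorem \ref{sharp}). It is the value at which the first game with parallel links and linear costs becomes locally unstable. Thus overlapping routes, nonlinear costs, other populations and distant initial conditions do not lower the threshold. This resembles Roughgarden's theorem that the worst Price of Anarchy already occurs in the simplest networks \cite{Rough}.

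Above the threshold, the value of $\kappa$ does not even exclude chaos. For two routes and any $\lambda>2\kappa(R)$, a symmetric regularizer can be perturbed arbitrarily little, keeping $\kappa$, so that a linear game with $\eps\tau_p=\lambda$ has both an attracting equilibrium and Li-Yorke chaos (Theorem \ref{chaos}). We also show that \eqref{intro} cannot be replaced by local stability in the given game, even for the standard regularizers (Section \ref{ssec:local}).

The main difficulty is that under \eqref{intro} the potential need not decrease along trajectories. We distribute the Bregman divergence between consecutive states among the resources. This reduces the problem to an inequality for the load of a single resource (Theorem \ref{key}), which holds only after adding a telescoping term adapted to the cost function. Such terms are called sub-actions in ergodic optimization \cite{Jen}, and constructing one for every monotone Lipschitz cost is the core of the paper. The number $2$ is the familiar stability threshold of the Ricker map $x\mapsto xe^{r(1-x)}$ \cite{May}.

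\section{Model}\label{s:model}

There is a finite set of resources and a finite set of populations. Population $k$ has demand $N_k>0$ and a finite set $P_k$ of at least two routes, each of which is a set of resources. We regard the sets $P_k$ as disjoint and write $k(p)$ for the population that owns $p$. A state $x=(x^k)_k$ consists of a probability vector $x^k=(x_p)_{p\in P_k}$ for each $k$. It is \emph{interior} if all $x_p$ are positive. The loads of the resources and the costs of the routes are
\[
f_e(x)=\sum_{p\ni e}N_{k(p)}x_p,\qquad C_p(x)=\sum_{e\in p}c_e(f_e(x)).
\]

{\bf Cost functions}: Throughout the paper, $c_e$ is a nonnegative function on $[0,\max f_e]$ that is Lipschitz with constant $\ell_e$. It is either strictly increasing or constant, and in the latter case $\ell_e=0$. All polynomials with nonnegative coefficients qualify. For an affine cost we take $\ell_e$ to be its slope.

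A state is a \emph{Nash equilibrium} if every population uses only its cheapest routes. The equilibria are the minimizers of the convex potential \cite{BMW}
\[
\Phi(x)=\sum_e\int_0^{f_e(x)}c_e(t)\,dt .
\]
We fix an equilibrium $b$, not necessarily interior, and put
\[
\Phi^*=\Phi(b),\qquad f_e^*=f_e(b),\qquad L_k=\min_{p\in P_k}C_p(b),\qquad \tau_p=\sum_{e\in p}\ell_ef_e^* .
\]
By strict convexity, all equilibria put the same load on each resource with $\ell_e>0$. Hence $L_k$ and $\tau_p$ do not depend on $b$. By compactness,
\begin{equation}\label{loads}
\Phi(x)\to\Phi^*\quad\text{implies}\quad f_e(x)\to f_e^*\ \text{ whenever }\ell_e>0 .
\end{equation}

\subsection{Learning with FoReL}
Differentials are always taken along the state space, so they act on vectors whose coordinates sum to zero in each population. A \emph{steep regularizer} is a $\mathcal C^2$ function $R$ on an open probability simplex such that $d^2R$ is positive definite and $|dR(x)|\to\infty$ as $x$ approaches the boundary. This includes the class of two-route regularizers studied in \cite{FoReL}.

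Population $k$ has a steep regularizer $R_k$ and a learning rate $\eps_k>0$. Starting from an interior state $x(0)$, it plays
\[
x^k(n+1)=\arg\min_{y}\Big(\eps_k\sum_{j\le n}\sum_{p\in P_k}C_p(x(j))\,y_p+R_k(y)-dR_k(x^k(0))\big(y-x^k(0)\big)\Big).
\]
The last term encodes the initial condition. The map $dR_k$ is a homeomorphism from the open simplex onto the space of linear functionals \cite[Theorem 26.5]{Rock}, so the minimizer exists, is unique and is interior.

\section{The dynamics and the entropic modulus}

Put $H(x)=\sum_k(N_k/\eps_k)R_k(x^k)$. Since $\partial\Phi/\partial x_p=N_{k(p)}C_p$, the first order conditions give
\begin{equation}\label{dyn}
dH(x(n+1))=dH(x(n))-d\Phi(x(n)).
\end{equation}
We denote the Bregman divergence of $H$ by $D(y,x)=H(y)-H(x)-dH(x)(y-x)$.

\begin{definition}
The \emph{entropic modulus} of a steep regularizer is
\[
\kappa(R)=\inf_{x,u}\frac{d^2R(x)[u,u]}{\sum_pu_p^2/x_p},
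\]
where $x$ ranges over the open simplex and $u$ over nonzero vectors with $\sum_pu_p=0$.
\end{definition}

This agrees with the definition in the introduction. Table \ref{table} lists the values for the regularizers considered in \cite{FoReL}. They are computed in Appendix \ref{app}.

\begin{table}[h]
\caption{Thresholds for $m\ge2$ routes and $q\in(0,1)$.}\label{table}
\begin{tabular}{c|c|c}
{\bf regularizer}&$R(x)$&$2\kappa(R)$\\\hline
Shannon&$\sum x_p\log x_p$&$2$\\
Havrda-Charv\'at-Tsallis&$\frac1{1-q}\big(1-\sum x_p^q\big)$&$q\,2^{2-q}$\\
log-barrier&$-\sum\log x_p$&$4$\\
R\'enyi&$\frac1{q-1}\log\sum x_p^q$&of order $m^{q-1}$
\end{tabular}
\end{table}

For positive numbers $x,y$ let
\[
K(y,x)=y\log\frac yx-y+x\ \ge0 .
\]
The function $K$ is jointly convex and homogeneous of degree one, hence subadditive. Write $\kappa_k=\kappa(R_k)$. Since $R_k-\kappa_k\sum x_p\log x_p$ is convex, interior states satisfy
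\begin{equation}\label{DK}
D(y,x)\ge\sum_k\frac{N_k\kappa_k}{\eps_k}\sum_{p\in P_k}K(y_p,x_p).
\end{equation}

\section{Average behavior}

The two lemmas of this section hold for all learning rates. The first follows from the three-point identity for Bregman divergences \cite{CT}. Some care is needed because $H$ may be unbounded near $b$.

\begin{lemma}\label{energy}
Every trajectory satisfies
\[
\limsup_{n\to\infty}\frac1n\sum_{j<n}\Big[D\big(x(j+1),x(j)\big)+d\Phi(x(j))\big(x(j+1)-b\big)\Big]\le0 .
\]
\end{lemma}

\begin{proof}
Let $E_n=dH(x(n))(x(n)-b)-H(x(n))$. By \eqref{dyn}, the $j$-th summand equals $E_j-E_{j+1}$. For an interior state $z$, convexity of $H$ gives
\[
E_n\ge-H(z)+dH(x(n))(z-b).
\]
By \eqref{dyn} again, $|dH(x(n))|=O(n)$. Dividing by $n$, and letting first $n\to\infty$ and then $z\to b$, we get $\liminf E_n/n\ge0$.
\end{proof}

The second lemma is needed only for the refinement of the main theorem to affine costs. Its proof is the usual analysis of the Frank-Wolfe method \cite{FW}, or of fictitious play with vanishing errors \cite{LC}. For two linear links, convergence of the averages was proved in \cite{FoReL}.

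\begin{lemma}\label{unused}
If all costs are affine and $C_p(b)>L_{k(p)}$, then $x_p(n)\to0$.
\end{lemma}

\begin{proof}
Let $\bar x(n)=\frac1n\sum_{j<n}x(j)$. Since $d\Phi$ is affine, $dH(x(n))=dH(x(0))-n\,d\Phi(\bar x(n))$. Hence, for every interior $z$,
\[
n\,d\Phi(\bar x(n))(x(n)-z)=D(z,x(0))-D(x(n),x(0))-D(z,x(n))\le D(z,x(0)).
\]
Letting $n\to\infty$ and then $z\to b$, we find that $\zeta_n=d\Phi(\bar x(n))(x(n)-b)$ satisfies $\limsup\zeta_n\le0$.

Put $\delta_n=\Phi(\bar x(n))-\Phi^*$. By convexity, $d\Phi(\bar x(n))(x(n)-\bar x(n))\le\zeta_n-\delta_n$. As $\Phi$ is quadratic, it follows that
\[
(n+1)\delta_{n+1}\le n\delta_n+\zeta_n+O(1/n).
\]
Thus $\delta_n\to0$, and $d\Phi(\bar x(n))\to d\Phi(b)$ by \eqref{loads}. Therefore
\[
\sum_pN_{k(p)}\big(C_p(b)-L_{k(p)}\big)x_p(n)=d\Phi(b)(x(n)-b)=\zeta_n+o(1).
\]
All terms on the left are nonnegative, so each tends to zero.
\end{proof}

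\section{An inequality for a single resource}

In this section all variables are real numbers. One should think of $x,y>0$ as the loads of one resource on two consecutive days, measured in units of its equilibrium load. For a function $s$ on $(0,\infty)$ put
\[
B_s(x,y)=K(y,x)+2s(x)(y-1).
\]
We write $B$ for $B_s$ when $s(x)=x-1$.

The quantity $B_s$ can be negative. We will show that its sums along bounded sequences are nevertheless bounded below. With $1$ in place of $2$ this would be easy, because minimizing over $y$ gives
\begin{equation}\label{easy}
K(y,x)+(x-1)(y-1)\ge1-xe^{1-x}\ge0 .
\end{equation}
We will also use the bound
\begin{equation}\label{easy2}
1-xe^{1-x}\ge\frac{(1-x)^2}{1+x}\qquad(0<x\le1),
\end{equation}
which is the inequality $e^v\le(2+v)/(2-v)$ for $v=1-x$.

\subsection{Affine costs}
Let $\omega(x)=1/x+2\log x$. Let $[x]$ be the point of the interval $[\frac12,\frac83]$ nearest to $x$, and define
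\[
\varphi(x)=x-\omega([x]).
\]
Then $\varphi(1)=0$. The derivative $\varphi'(x)$ equals $(1-1/x)^2$ inside this interval and $1$ outside it, so $\varphi$ is increasing.

\begin{lemma}\label{affine}
For all $x,y>0$ we have $B(x,y)\ge\varphi(y)-\varphi(x)$. Moreover,
\begin{equation}\label{phibound}
0\le-\varphi(y)\le\frac{(1-y)^2}{1+y}\qquad(0<y\le1).
\end{equation}
\end{lemma}

\begin{proof}
Put
\[
W(x,y)=B(x,y)-\varphi(y)+\varphi(x)=y\log\frac yx+2xy-4y+2+\omega([y])-\omega([x]).
\]
The derivative $\partial W/\partial x$ equals $(2-1/x)(y-1/x)$ for $\frac12<x<\frac83$, and $(2-1/x)y$ for $x<\frac12$ or $x>\frac83$. So for fixed $y$ the minimum is attained at $x=[1/y]$. We check that $h(y)=W([1/y],y)$ is nonnegative, using
\[
\Omega:=\omega(\tfrac83)-\omega(\tfrac12)=2\log\tfrac{16}3-\tfrac{13}8\in(1.72,\,1.73).
\]
\begin{enumerate}
\item For $\frac12\le y\le2$ we have $h(y)=(2y+4)\log y+4-5y+1/y$. The function $h(y)/(2y+4)$ vanishes at $1$ and has derivative $(y-1)^3/(y^2(y+2)^2)$. Hence $h\ge0$. (This is a classical Pad\'e bound for the logarithm.)
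\item For $2\le y\le\frac83$ we have $h(y)=y\log(2y)-3y+2+\omega(y)-\omega(\frac12)$. Here $h'(2)=\log4-\frac54>0$ and $h''(y)=(y^2-2y+2)/y^3>0$. Hence $h\ge h(2)\ge0$.
\item For $y\ge\frac83$ we have $h(y)=y\log(2y)-3y+2+\Omega\ge2+\Omega-e^2/2$. This is positive since $e^2/2<3.70$.
\item For $y\le\frac38$ we have $h(y)=y\log(3y/8)+\frac43y+2-\Omega\ge2-\Omega-\frac83e^{-7/3}$. This is positive since $\frac83e^{-7/3}<0.26$.
\item For $\frac38\le y\le\frac12$ the function $h(y)=(2y+2)\log y+4-5y+\omega(\frac12)$ is concave. It is nonnegative at the endpoints by (1) and (4).
\end{enumerate}

It remains to prove \eqref{phibound}. For $\frac12\le y\le1$ we have $1-y^2\le3y^2$, and so
\[
-\varphi(y)=\int_y^1\frac{(1-t)^2}{t^2}\,dt\le\frac{(1-y)^3}{3y^2}\le\frac{(1-y)^2}{1+y}.
\]
For $y\le\frac12$ we have $-\varphi(y)=2-2\log2-y$, while
\[
\frac{(1-y)^2}{1+y}+y=2(1+y)+\frac4{1+y}-5\ge4\sqrt2-5>2-2\log2 .\qedhere
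\]
\end{proof}

\subsection{Lipschitz costs}
The function $\varphi$ does not work for general costs. Where $s$ nearly vanishes, the load can increase in small steps while contributing almost nothing to the sum of $B_s$. The next lemma provides the slack that compensates for this.

\begin{lemma}\label{slack}
Let $0<y\le1\le X$, $v=1-y$ and $0\le w\le\min\{v/2,\,1-\log2\}$. Then
\[
K(X,1)+B(X,y)-w(X-1)+\frac{2wv}{1+y}\ge0 .
\]
\end{lemma}

\begin{proof}
Put $u=X-1$, $\mu=1+y$ and $t=v+w$. The left side equals
\[
K(y,1)+F(u)-tu+\frac{2wv}\mu,\qquad\text{where } F(u)=(u+v)\log(1+u)-uv .
\]
We have $F(0)=F'(0)=0$ and
\[
F''(u)=\frac{\mu+u}{(1+u)^2}\ge\frac{\mu}{1+\mu u},
\]
because $1+\mu^2\ge2\mu$. Integrating twice gives $F(u)\ge K(1+\mu u,1)/\mu$. Minimizing over $u$ then gives $F(u)-tu\ge-(e^t-1-t)/\mu$. So it suffices to prove
\begin{equation}\label{onevar}
e^t-1-t\le\mu K(y,1)+2wv .
\end{equation}

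From $K(y,1)=\sum_{j\ge2}v^j/(j(j-1))$ and $\mu=2-v$ we obtain
\[
\mu K(y,1)=v^2+\sum_{j\ge3}\frac{j-4}{j(j-1)(j-2)}\,v^j\ge v^2-\frac{v^3}6\ge\frac56v^2 .
\]
The ratio $(e^t-1-t)/t^2$ increases with $t$, and at $t=2-\log2$ it equals $0.8125\ldots<\frac{22}{27}$. Since $t\le2-\log 2$, inequality \eqref{onevar} follows from
\[
\tfrac{22}{27}(v+w)^2\le\tfrac56v^2+2wv .
\]
This holds at $w=0$ and at $w=v/2$, and therefore between them by convexity.
\end{proof}

\begin{theorem}\label{key}
Let $s\colon(0,\infty)\to\mathbb R$ be nondecreasing and $1$-Lipschitz, with $s(1)=0$. Then there is a function $\varphi_s$ with $|\varphi_s(x)|\le1+2x$ such that
\[
B_s(x,y)\ge\varphi_s(y)-\varphi_s(x)\qquad\text{for all }x,y>0 .
\]
\end{theorem}

\begin{proof}
For $0<y\le1$ put $\sigma(y)=-s(y)\in[0,1-y]$ and
\[
\Lambda(y)=\min\Big\{-\varphi(y),\ \frac{2\sigma(y)(1-y)}{1+y}\Big\}\in[0,1].
\]
Define $\varphi_s=-\Lambda$ on $(0,1]$. For $X>1$ define
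\[
\varphi_s(X)=\max\Big\{0,\ \sup_{0<y\le1}\big(-\Lambda(y)-B_s(X,y)\big)\Big\}\in[0,2(X-1)].
\]
Note that $B_s\ge B$ whenever the two arguments lie on opposite sides of $1$. There are four kinds of steps to consider.

\emph{Case 1: from $X>1$ to $y\le1$.} The inequality holds by the definition of $\varphi_s(X)$.

\emph{Case 2: from $x\le1$ to $y\le1$.} It is enough to show $B_s(x,y)\ge\Lambda(x)$, which is clear for $x=1$. For $x<1$ let $t=\min\{1,2\sigma(x)/(1-x)\}$. By \eqref{easy}, \eqref{easy2} and \eqref{phibound},
\[
B_s(x,y)\ge t\big(K(y,x)+(1-x)(1-y)\big)\ge t\,\frac{(1-x)^2}{1+x}\ge\Lambda(x).
\]

\emph{Case 3: from $x>1$ to $X>1$.} It is enough to show $B_s(x,X)\ge\varphi_s(X)$. Let $\xi=X-s(X)\in[1,X]$. We claim that
\[
B_s(x,X)\ge K(X,\xi).
\]
For $x\le\xi$ this holds because $K(X,\cdot)$ decreases on $(0,X]$. For $\xi\le x\le X$ we have $s(x)\ge x-\xi$, and the function $K(X,x)+2(x-\xi)(X-1)$ increases in $x$, since its derivative is $1-X/x+2(X-1)>0$. For $x\ge X$ we have $B_s(x,X)\ge B_s(X,X)$. This proves the claim, and in particular $B_s(x,X)\ge0$.

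Now let $y\le1$. Using $1-y\le1-y/\xi$ and the homogeneity of $K$, we get
\begin{align*}
B_s(x,X)+B_s(X,y)&\ge K(X,\xi)+K(y,X)-2(X-\xi)(1-y/\xi)\\
&=\xi\big(K(X/\xi,1)+B(X/\xi,y/\xi)\big).
\end{align*}
This is nonnegative by Lemma \ref{slack} with $w=0$. Since $\Lambda\ge0$, we conclude that $B_s(x,X)\ge\varphi_s(X)$.

\emph{Case 4: from $z\le1$ to $X>1$.} We must show $B_s(z,X)\ge\varphi_s(X)+\Lambda(z)$. By Lemma \ref{affine},
\begin{equation}\label{up}
B_s(z,X)\ge B(z,X)\ge\varphi(X)-\varphi(z)\ge\Lambda(z).
\end{equation}
In view of the definition of $\varphi_s(X)$, it remains to prove that for every $y\le1$,
\begin{equation}\label{twostep}
B_s(z,X)+B(X,y)+\Lambda(y)\ge\Lambda(z).
\end{equation}
If $\Lambda(y)=-\varphi(y)$, this follows by applying Lemma \ref{affine} twice. Otherwise put $v=1-y$. Then $\Lambda(y)=2\sigma(y)v/(1+y)$, and \eqref{phibound} gives $\sigma(y)<v/2$.

Suppose first that $z\le y$. Since $s$ is $1$-Lipschitz, $1-z-\sigma(z)\ge v-\sigma(y)\ge v/2$. So by \eqref{up},
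\[
B_s(z,X)=B(z,X)+2\big(1-z-\sigma(z)\big)(X-1)\ge\Lambda(z)+v(X-1).
\]
By \eqref{easy}, $B(X,y)+v(X-1)\ge0$. This gives \eqref{twostep}.

Suppose now that $z>y$, and let $w=\max\{0,\,2\sigma(z)+\log z\}$. From $\log z\le z-1\le-\sigma(z)$ and the monotonicity of $s$ we get $w\le\sigma(z)\le\sigma(y)<v/2$. Also $w\le1-\log2$, because this is the maximum of $2(1-z)+\log z$. Case 2 gives $K(1,z)=B_s(z,1)\ge\Lambda(z)$. Therefore
\begin{align*}
B_s(z,X)&=K(1,z)+K(X,1)-\big(2\sigma(z)+\log z\big)(X-1)\\
&\ge\Lambda(z)+K(X,1)-w(X-1).
\end{align*}
Since $\Lambda(y)\ge2wv/(1+y)$, Lemma \ref{slack} gives \eqref{twostep}.
\end{proof}

\section{Global stability of Nash equilibria}

\begin{theorem}\label{main}
Consider a congestion game whose costs are Lipschitz and either strictly increasing or constant, played by FoReL with steep regularizers $R_k$ and learning rates $\eps_k$. Suppose that
\begin{equation}\label{cond}
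\eps_k\tau_p<2\kappa(R_k)
\end{equation}
for all $k$ and all $p\in P_k$. Then, from every interior initial state, the distance from $x(n)$ to the set of Nash equilibria tends to zero, and all costs converge to their equilibrium values.

If all costs are affine, it is enough to assume \eqref{cond} for the routes with $C_p(b)=L_k$. In particular, it is then enough that $\eps_kL_k<2\kappa(R_k)$ for all $k$.
\end{theorem}

\begin{proof}
Let $T$ be the set of routes for which \eqref{cond} is assumed. It contains every route used by $b$, so $\kappa_k>0$ for all $k$. Choose $\vartheta\in(0,1)$ such that $\eps_k\tau_p\le2\vartheta\kappa_k$ for $p\in T\cap P_k$.

Write $f_e=g_e+h_e$, where $g_e$ is the load due to routes in $T$. Either $T$ contains all routes or Lemma \ref{unused} applies. In both cases
\begin{equation}\label{hzero}
h_e(x(n))\to0 .
\end{equation}

\emph{Step 1: $\liminf\Phi(x(n))=\Phi^*$.} Let $x=x(n)$, $y=x(n+1)$ and $D_n=D(y,x)$. Let $E_+$ be the set of resources with $\ell_ef_e^*>0$. For $e\in E_+$, the load $g_e$ is positive at interior states. By \eqref{DK} and the subadditivity of $K$,
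\begin{equation}\label{split}
\vartheta D_n\ge\frac12\sum_{p\in T}\tau_p\,K\big(N_{k(p)}y_p,N_{k(p)}x_p\big)\ge\frac12\sum_{e\in E_+}\ell_ef_e^*\,K\big(g_e(y),g_e(x)\big).
\end{equation}
Since $d\Phi(b)(y-b)\ge0$, we also have
\begin{align}
d\Phi(x)(y-b)&\ge\sum_e\big(c_e(f_e(x))-c_e(f_e^*)\big)\big(f_e(y)-f_e^*\big)\notag\\
&\ge\sum_{e\in E_+}\big(c_e(g_e(x))-c_e(f_e^*)\big)\big(g_e(y)-f_e^*\big)-o(1).\label{cross}
\end{align}
In the second line we used \eqref{hzero}, and we dropped the terms with $\ell_e=0$ or $f_e^*=0$, which are nonnegative.

For $e\in E_+$ put
\[
t_e(n)=\frac{g_e(x(n))}{f_e^*},\qquad s_e(t)=\frac{c_e(tf_e^*)-c_e(f_e^*)}{\ell_ef_e^*},
\]
and extend $s_e$ by a constant to the right of its domain. The sequence $t_e(n)$ is bounded, and $s_e$ satisfies the hypotheses of Theorem \ref{key}. Adding \eqref{split} and \eqref{cross} gives
\[
\vartheta D_n+d\Phi(x(n))\big(x(n+1)-b\big)\ge\frac12\sum_{e\in E_+}\ell_e(f_e^*)^2\,B_{s_e}\big(t_e(n),t_e(n+1)\big)-o(1).
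\]
By Theorem \ref{key}, the time averages of the right side have nonnegative lower limit. Comparing with Lemma \ref{energy} and using $\vartheta<1$, we obtain $\frac1n\sum_{j<n}D_j\to0$.

By \eqref{DK} and Pinsker's inequality, the time averages of $|x(j+1)-x(j)|$ then tend to zero too. So we may replace $x(j+1)-b$ by $x(j)-b$ in Lemma \ref{energy}. Since
\[
0\le\Phi(x(j))-\Phi^*\le d\Phi(x(j))(x(j)-b),
\]
the time averages of $\Phi(x(j))$ tend to $\Phi^*$. This completes Step 1.

\emph{Step 2: there are $n_0$ and $\rho>0$ such that $\Phi(x(n+1))\le\Phi(x(n))$ whenever $n\ge n_0$ and $\Phi(x(n))<\Phi^*+\rho$.} With $x,y$ as above, put $u=y-x$, $z=(x+y)/2$ and
\[
J=\sum_k\frac{N_k\kappa_k}{\eps_k}\sum_{p\in P_k}\frac{u_p^2}{z_p}.
\]
The logarithmic mean is at most the arithmetic mean, so $K(y_p,x_p)+K(x_p,y_p)\ge u_p^2/z_p$. By \eqref{DK} and \eqref{dyn},
\begin{equation}\label{J}
J\le D(y,x)+D(x,y)=-d\Phi(x)u .
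\end{equation}
We regard $f_e,g_e,h_e$ as linear functions and write $\|f(u)\|^2=\sum_e\ell_ef_e(u)^2$, and similarly for $g$ and $h$. The Lipschitz bounds on the costs give
\begin{equation}\label{descent}
\Phi(y)-\Phi(x)\le d\Phi(x)u+\tfrac12\|f(u)\|^2\le-J+\tfrac12\|f(u)\|^2 .
\end{equation}
As in \cite{LS}, we apply the Cauchy-Schwarz inequality on each resource:
\begin{equation}\label{CS}
\|g(u)\|^2\le\sum_{p\in T}\Big(\sum_{e\in p}\ell_eg_e(z)\Big)N_{k(p)}\frac{u_p^2}{z_p}.
\end{equation}
The same bound holds for $h$, with the sum over $p\notin T$.

Fix $\delta>0$ with $\sqrt{2\vartheta+\delta}+\sqrt\delta\le\sqrt2$. The function $x\mapsto\max_{x'}d\Phi(x)(x-x')$, where $x'$ ranges over all states, is continuous and vanishes at equilibria. So by \eqref{J}, $u$ is as small as we wish when $\rho$ is small. By \eqref{loads} and \eqref{hzero}, for small $\rho$ and large $n_0$ the numbers $\ell_eg_e(z)$ and $\ell_eh_e(z)$ are as close as we wish to $\ell_ef_e^*$ and $0$. Then \eqref{CS} gives
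\[
\|g(u)\|^2\le(2\vartheta+\delta)J,\qquad\|h(u)\|^2\le\delta J .
\]
Hence $\|f(u)\|^2\le2J$, and Step 2 follows from \eqref{descent}.

Together the two steps show that $\Phi(x(n))$ is eventually nonincreasing and tends to $\Phi^*$. The conclusions follow from compactness and \eqref{loads}. The last assertion holds because affine costs satisfy $\tau_p\le C_p(b)$.
\end{proof}

For two routes, write $r(x)=R(x,1-x)$. Then $\kappa(R)=\inf_xx(1-x)r''(x)$. The game with two linear links and equilibrium split $b\in(0,1)$ leads to the map $f_{a,b}$ of \cite{FoReL}, given by
\begin{equation}\label{twolinks}
r'(f_{a,b}(x))=r'(x)-a(x-b),\qquad\text{where } ab(1-b)=\eps\tau_1=\eps\tau_2 .
\end{equation}
We obtain a criterion that needs no assumption on higher derivatives of $r$.

\begin{corollary}
If $R$ is a steep regularizer on two routes and $ab(1-b)<2\inf_xx(1-x)r''(x)$, then all trajectories of $f_{a,b}$ in $(0,1)$ converge to $b$.
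\end{corollary}

\section{Behavior above the threshold}

In this section there is one population and its demand is $1$.

\subsection{Periodic orbits and chaos}

\begin{theorem}\label{sharp}
Let $R$ be a steep regularizer on $m\ge2$ routes, let $\eps>0$, and let $\lambda>2\kappa(R)$. There is a game with $m$ parallel links and linear costs, with $\eps\tau_p=\eps L=\lambda$ for all $p$, in which FoReL has an interior orbit of period two.
\end{theorem}

\begin{proof}
Choose an interior point $b$ at which the quadratic form $2\,d^2R(b)[u,u]-\lambda\sum_pu_p^2/b_p$ takes a negative value. Give link $p$ the cost $c_p(t)=\lambda t/(\eps b_p)$. Then $b$ is the unique equilibrium, and $\eps\tau_p=\eps L=\lambda$.

Extend $R$ to the closed simplex as a lower semicontinuous convex function, possibly with value $+\infty$. Consider
\[
G(u)=R(b+u)+R(b-u)-\frac\lambda2\sum_p\frac{u_p^2}{b_p}
\]
on the compact set where $\sum_pu_p=0$ and $|u_p|\le b_p$ for all $p$. It attains its minimum at some $u$, and $u\ne0$ by the choice of $b$.

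The function $t\mapsto G(tu)$ is continuous on $[0,1]$. The derivatives in $t$ of $R(b+tu)$ and $R(b-tu)$ are nondecreasing. If $b+u$ or $b-u$ were on the boundary, one of them would tend to $+\infty$ as $t\to1$, by steepness \cite[Lemma 26.2]{Rock}. This would contradict minimality. So both points are interior, and $dG(u)=0$ reads
\[
dR(b+u)-dR(b-u)=(\lambda u_p/b_p)_p .
\]
Since $\eps C_p(b\pm u)=\lambda\pm\lambda u_p/b_p$, equation \eqref{dyn} shows that FoReL exchanges $b+u$ and $b-u$.
\end{proof}

The construction of the game makes sense for every interior $b$ and every $\lambda>0$. The linearization at $b$ has eigenvalues $1-\lambda/\nu$, where $\nu$ runs over the eigenvalues of $d^2R(b)$ relative to the form $\sum u_p^2/b_p$. Thus $2\kappa(R)$ is also the infimum of those $\lambda$ for which one of these games has a linearly unstable equilibrium.

We next show that the coexistence discovered in \cite{FoReL} can occur immediately above the threshold. We use three facts about continuous self-maps of a compact interval. For a piecewise monotone map, the topological entropy is the exponential growth rate of the number of monotone pieces of the iterates \cite{MS}. The entropy is lower semicontinuous in the uniform topology \cite{Mis}. Positive entropy implies Li-Yorke chaos \cite{BGKM}, that is, an uncountable set in which the distance between the orbits of any two distinct points has lower limit zero and positive upper limit.

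\begin{theorem}\label{chaos}
Let $R$ be a symmetric steep regularizer on two routes, let $\lambda>2\kappa(R)$ and let $\delta>0$. There are a symmetric steep regularizer $\tilde R$, with $\kappa(\tilde R)=\kappa(R)$ and $\sup|\tilde r'-r'|<\delta$, and a game with two linear links and $\eps\tau_p=\lambda$, for which FoReL with $\tilde R$ has an attracting Nash equilibrium, has positive topological entropy and is Li-Yorke chaotic.
\end{theorem}

\begin{proof}
The set of $b\in(0,\frac12)$ with $2b(1-b)r''(b)<\lambda$ is open and nonempty. Of any two points in it, at least one has the property that removing a small neighborhood of $\{b,1-b\}$ does not change the infimum of $x(1-x)r''(x)$. Fix such a $b$, and let $a=\lambda/(b(1-b))>2r''(b)$. Choose $\beta\in(1,2)$ with $a/(1+\beta)>r''(b)$, and choose $\gamma\in(1/\beta,1)$.

The map $S_0(y)=\min\{1+\gamma y,\,1-\beta y\}$ sends $I=[-4,2]$ into its interior. It preserves $[1-\beta,1]$ and sends $[1-\beta,0]$ into $(0,1]$. Hence all slopes of $S_0^2$ on $[1-\beta,1]$ have modulus at least $\beta\gamma>1$. So $S_0^{2n}$ has at least $(\beta\gamma)^n$ monotone pieces, and $S_0$ has positive entropy.

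Let $y_0=1/(1+\beta)$ be the fixed point of $S_0$. Take a smooth map $S$ with $S(y_0)=y_0$, $S'(y_0)=0$ and $-\beta\le S'\le\gamma$, such that $S'$ is close to $S_0'$ in $L^1$. Then $S$ is uniformly close to $S_0$, so it maps $I$ into itself and has positive entropy.

For small $\eta>0$, the map
\[
\pi(y)=b+\frac\eta a\big(y-S(y)\big)
\]
is a diffeomorphism of $I$ onto a neighborhood of $b$ of length $O(\eta)$. On this neighborhood set $\tilde r''(\pi(y))=a/(1-S'(y))$. These values lie between $r''$ and $a/(1-\gamma)$. Extend $\tilde r''$ to a continuous symmetric function that obeys the same bounds on an $O(\eta)$-neighborhood of $\{b,1-b\}$ and equals $r''$ elsewhere. Let $\tilde r'(\frac12)=0$. Then $\tilde r'-r'=O(\eta)$, and $\kappa(\tilde R)=\kappa(R)$ by the choice of $b$.

By construction, $\tilde r'(\pi(y))=\tilde r'(b)+\eta(y-y_0)$. Therefore
\[
\tilde r'(\pi(y))-a(\pi(y)-b)=\tilde r'(\pi(S(y))).
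\]
By \eqref{twolinks}, $\pi$ conjugates $S$ to the restriction of the FoReL map of $\tilde R$ to $\pi(I)$. So this map has positive entropy, and its derivative at $b=\pi(y_0)$ is zero.
\end{proof}

\subsection{Local stability in a single game is not enough}\label{ssec:local}

For two linear links and the Shannon, Havrda-Charv\'at-Tsallis or log-barrier regularizer, a linearly stable equilibrium attracts every interior point \cite{FoReL}. We show that this fails when routes overlap. We also show that $\ell_e$ cannot be replaced by $c_e'(f_e^*)$ in Theorem \ref{main}.

Both examples are rotating waves. Let $\eps=1$ and $R(x)=\sum_j\theta(x_j)$, with routes indexed by $j\in\mathbb Z/m\mathbb Z$. Suppose that the cost vector commutes with the cyclic shift of coordinates. Let $Q(y)$ be the interior state $x$ for which $\theta'(x_j)-y_j$ does not depend on $j$. Let $\bar C$ be the mean of the costs $C_j$, and put
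\[
Y_0(x)=0,\qquad Y_j(x)=\sum_{i=1}^j\big(C_i(x)-\bar C(x)\big)\quad(0<j<m).
\]

\begin{lemma}\label{wave}
If $Q\circ Y$ maps a nonempty compact convex set of states with $x_0>\frac12$ into itself, then FoReL has an interior orbit of period $m$.
\end{lemma}

\begin{proof}
Brouwer's theorem gives a point $x=Q(Y(x))$ in this set. Then $\theta'(x_{j-1})=\theta'(x_j)-C_j(x)+\bar C(x)$ for all $j$. So FoReL sends $x$ to its cyclic shift, and by symmetry it continues in the same way. The period is exactly $m$ because $x_0>\frac12$.
\end{proof}

\begin{proposition}
Let $R$ be of Shannon, Havrda-Charv\'at-Tsallis ($0<q<1$) or log-barrier type, and let $M\ge1$. There is a congestion game with linear costs whose unique equilibrium is attracting for every $\eps\in(0,M]$, and in which FoReL with $\eps=1$ has a nonconstant interior periodic orbit.
\end{proposition}

\begin{proof}
Let $m\ge4$ be even, and put $\alpha=4\big(\theta'(\frac34)-\theta'(\frac1{4m})\big)$. Consider the two perfect matchings of the $m$-cycle. For each matching, and each way of selecting one route from every matched pair, introduce a resource used exactly by the selected routes, with cost $4\alpha2^{-m/2}t$ at load $t$. A matching that pairs $j$ with $j'$ contributes $\alpha(1+x_j-x_{j'})$ to $C_j$. Hence
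\[
C_j(x)=\alpha(2+2x_j-x_{j-1}-x_{j+1}).
\]
The potential is strictly convex, and the uniform state is the equilibrium. The linearization there has eigenvalues $1-\eps\alpha\nu/\theta''(1/m)$ with $\nu\in(0,4]$. For the three types of regularizers, $\alpha/\theta''(1/m)\to0$ as $m\to\infty$. So for large $m$ the equilibrium is attracting for all $\eps\le M$.

Up to a term independent of $j$, we have $Y_j=\alpha(x_j-x_{j+1})$. If $x_0\ge\frac34$, then $Y_0-Y_j\ge\alpha(x_0-x_1-x_j)\ge\alpha/4$ for $j\ne0$. Let $x'=Q(Y(x))$. If $x_0'<\frac34$, then $x_j'>\frac1{4m}$ for some $j\ne0$. This gives $Y_0-Y_j=\theta'(x_0')-\theta'(x_j')<\alpha/4$, a contradiction. So Lemma \ref{wave} applies to the set $\{x_0\ge\frac34\}$.
\end{proof}

\begin{proposition}
Let $d>1$ and $m\ge\max\{4,2d\}$. On $m$ parallel links with cost $c(t)=(8m\log m)\,t^d$, MWU with $\eps=1$ has an interior orbit of period $m$.
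\end{proposition}

\begin{proof}
Suppose that $x_j\le m^{-2}$ for all $j\ne0$. Then $\bar C\ge8(1-1/m)^d\log m\ge4\log m$, while $C_j\le2\log m$ for $j\ne0$. Thus $Y_j\le-2\log m$ and $Q(Y)_j\le e^{Y_j}\le m^{-2}$ for $j\ne0$. Lemma \ref{wave} applies.
\end{proof}

In these games the equilibrium load is $f^*=1/m$, and both $c(f^*)$ and $f^*c'(f^*)$ tend to zero as $m\to\infty$. So for costs of a fixed degree $d>1$, no positive bound on either quantity guarantees convergence of MWU in all networks. On the other hand, $\tau_p=8d\log m$. For these games Theorem \ref{main} therefore locates the loss of global convergence up to a factor $4d\log m$.

\section{Conclusion}

For each steep regularizer we have found the largest constant $\lambda$ such that $\eps\tau_p<\lambda$ on all routes guarantees convergence in all congestion games with strictly increasing or constant Lipschitz costs. It equals twice the entropic modulus. Each population needs to satisfy the condition only with its own regularizer and on its own routes. Local stability in one game does not guarantee global convergence, but the local stability threshold of the whole family of linear parallel-link games does, in every network. Our argument does not decide the boundary case $\eps\tau_p=2\kappa$, and it gives no rate of convergence.

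\appendix
\section{Entropic moduli of generalized entropies}\label{app}

Let $q\in[0,1]$. We claim that for every interior $x$ and every $u$ with $\sum_pu_p=0$,
\begin{equation}\label{power}
\sum_p\big(x_p^{q-1}-2^{1-q}\big)\frac{u_p^2}{x_p}\ge0 .
\end{equation}
This is clear if all $x_p\le\frac12$. Otherwise, say $x_1=t>\frac12$. Then $x_p\le1-t$ for $p\ne1$, and $\sum_{p\ne1}u_p^2/x_p\ge u_1^2/(1-t)$ by the Cauchy-Schwarz inequality. So the sum in \eqref{power} is at least
\[
\frac{u_1^2}{t(1-t)}\Big((1-t)t^{q-1}+t(1-t)^{q-1}-2^{1-q}\Big).
\]
By Jensen's inequality, $(1-t)t^{q-1}+t(1-t)^{q-1}\ge(2t(1-t))^{q-1}\ge2^{1-q}$, which proves the claim. The constant $2^{1-q}$ is optimal, as one sees from $u=(1,-1,0,\dots,0)$ and $x\to(\frac12,\frac12,0,\dots,0)$.

The Hessians of the Shannon and log-barrier regularizers are $\sum x_p^{q-2}u_p^2$ with $q=1$ and $q=0$. The Hessian of the Havrda-Charv\'at-Tsallis regularizer is $q\sum x_p^{q-2}u_p^2$. This gives the first three rows of Table \ref{table}.

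For the R\'enyi regularizer put $Z=\sum x_p^q\le m^{1-q}$. Then
\[
d^2R(x)[u,u]=\frac qZ\sum_px_p^{q-2}u_p^2+\frac{q^2}{(1-q)Z^2}\Big(\sum_px_p^{q-1}u_p\Big)^2 ,
\]
so $\kappa(R)\ge q(2/m)^{1-q}$ by \eqref{power}. For $m\ge3$, take $x_1=x_2=\frac14$, the other coordinates equal, and $u=(1,-1,0,\dots,0)$. Then $Z\ge2^{-q}(m-2)^{1-q}$, and hence $\kappa(R)\le q\,2^{2-q}(m-2)^{q-1}$.

\end{document}
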